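\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{On Quantization over Tree-Like Channel Codes\\
and Superposition Coding for the Wyner-Ziv Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Superposition coding reaches the Wyner-Ziv bound with two independent codes, but its encoder must quantize over a good channel code, a task at which iterative decoders fail. We show that every bounded-degree code of large girth that comes within $\epsilon$ of capacity with a bounded number of message-passing iterations has a message-passing quantizer on the same graph. This quantizer attains the test-channel distortion exactly and violates on average $O(\sqrt{\epsilon})$ checks per symbol, with a constant that depends neither on the degrees nor on the number of iterations. Conversely, on such a graph a nearly optimal message-passing quantizer yields an error-free decoder, once a helper reveals the symbols of a small fraction of the checks. It follows that any such code for the appropriate channel, superposed on any good source code and supplemented by short correction lists, approaches the Wyner-Ziv bound for doubly symmetric binary and for Gaussian sources. The same holds for general finite sources if the channel code is decodable on two specified channels. Apart from running the source code, the cost is linear in the block length, with a constant that can be very large.
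\end{abstract}

\section{Introduction}
When a source is compressed for a receiver that holds correlated side information, the least rate is given by Slepian and Wolf \cite{sw} in the lossless case and by Wyner and Ziv \cite{wz} in the lossy case. The lossless problem is solved in practice by taking a good channel code and sending a syndrome. The lossy problem has no equally simple solution. The classical construction needs a channel code nested inside a source code \cite{zse}. Nested sparse-graph codes achieve the bound under optimal encoding and decoding \cite{wm}, and nested polar codes achieve it with complexity $O(n\log n)$ \cite{ku}.

Following work on the dirty paper channel \cite{bbcs}, Cappellari \cite{cap} proposed to replace nesting by the \emph{superposition} of a channel code $\cC_0$ and an independent source code $\cC_1$ (see also \cite{lin}). The encoder quantizes the source over $\cC_0$, quantizes the residual over $\cC_1$, and sends only the second index. He also identified the obstacle. The natural choice for $\cC_0$ is a low-density parity-check (LDPC) or similar code, and belief propagation (BP) does not converge on such a code when its input is far from every codeword. The \emph{functional duality} between channel decoders and source encoders \cite{pcr} therefore seems not to hold for iterative algorithms.

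Iterative quantization has been studied widely. For erasures, a decoder gives a quantizer for the \emph{dual} code \cite{my}, and decoded quantum interferometry also works through the dual \cite{dqi,aug}. Decimation on low-density generator matrix (LDGM) codes has been examined by density evolution \cite{wh}. Spatially coupled codes approach the rate-distortion and Wyner-Ziv bounds in simulations \cite{amv,kvnp}, which \cite{amv} explains by the cavity method. Closest to our question, \cite{wei} adapts reinforced BP \cite{bkz} to quantize over an LDPC code designed for channel coding, and measures a loss of about $1$ dB from the Wyner-Ziv bound, without a performance guarantee. The modular schemes of \cite{lego} assume, as a separate property, that one constituent code has a decoder that works on inputs unrelated to any codeword. We know of no published result that derives a near-optimal efficient quantizer for a code from BP decodability of that same code on a general channel.

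In this paper we prove such a result for all codes of large girth (Theorem \ref{t:fwd}), together with a converse (Theorem \ref{t:conv}). The quantizer runs the decoder itself, with one change. Each check monitors a likelihood ratio, and when this ratio becomes too small, the check starts to send substitute messages. These are chosen so that the messages seen by each variable have \emph{exactly} the law they have in channel decoding. Failures therefore do not propagate, and an identity bounds their number in terms of the gap to capacity. Some violated checks are unavoidable when the minimum distance is large (Theorem \ref{t:nec}), but listing them costs little rate. We then show that superposition of independently chosen codes approaches the Wyner-Ziv bound (Theorem \ref{t:wz}).

Section \ref{s:mp} sets up message passing and proves two lemmas. Section \ref{s:quant} establishes the duality. Section \ref{s:wz} applies it to Wyner-Ziv coding and treats binary and Gaussian sources. Section \ref{s:impl} discusses the limits of the method, and Section \ref{s:concl} concludes.

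\section{Message Passing on Tree-Like Graphs}\label{s:mp}
Logarithms are natural, $h(\cdot)$ is the binary entropy, and alphabets are finite except in Section \ref{s:gauss}. Consider a bipartite graph with $n$ \emph{variables} $i$ and $m$ \emph{checks} $a$, and let $\partial a$ be the set of neighbors of $a$. A \emph{schedule} is a list $F_1,\dots,F_T$ of sets of checks such that no two checks in the same $F_k$ share a variable. Check $a$ is \emph{idle} at the times $k\in\{1,\dots,T\}$ with $a\notin F_k$, and at time $T+1$.

In a \emph{protocol}, each node has a private \emph{seed}, made of its inputs and coins, and the seeds are independent. Each variable keeps a \emph{record}, which can be read by that variable and by the adjacent checks.
\begin{itemize}
\item At time $0$ each variable writes the first entry of its record. Then each check writes a private \emph{note}.
\item At time $k\in\{1,\dots,T\}$ each $a\in F_k$ makes a \emph{move}: it appends one entry to each record in $\partial a$, and may write another note.
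\item At time $T+1$ each variable may append a last entry.
\end{itemize}
Whatever a node writes is a finite-valued function of its seed and of the records it can read. Let $B_i^k$ be record $i$ after time $k$. The \emph{view} $\Gamma_a^k$ consists of the records $B_i^k$, $i\in\partial a$, and of the notes of $a$ up to time $k$. Conditional laws given events of probability zero are defined arbitrarily.

If the degrees are bounded, the checks can be divided into a bounded number of classes with no shared variables inside a class. Hence a bounded number of BP iterations, or any algorithm that reads neighborhoods of bounded radius, can be run with bounded $T$. \emph{Throughout Sections \ref{s:mp} and \ref{s:quant} we assume that the girth exceeds $4T+2$.}

The first lemma is the rectangle property of communication protocols \cite{kn}, applied to a tree.

\begin{lemma}\label{l:sep}
Let $a$ be idle at time $k$. Given the seed of $a$ and the values $B_i^{k-1}=b_i$ for $i\in\partial a$, the records $B_i^k$, $i\in\partial a$, are independent, with laws $\Pr(B_i^k=\cdot\mid B_i^{k-1}=b_i)$.
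\end{lemma}

\emph{Proof}: Information travels distance at most two per step. We may thus let all checks at distance more than $2T+1$ from $a$ write constants, without changing the records in $\partial a$. The ball of radius $2T+1$ around $a$ is a tree. Removing $a$ splits it into one branch for each $i\in\partial a$. Let $\omega_i$ collect the seeds in that branch.

Let $E_i(b_i)$ be the set of $\omega_i$ for which the branch, when fed the entries of $b_i$ due to $a$, produces the other entries of $b_i$. Let $E_a(b)$ be the set of seeds $\omega_a$ for which $a$, when fed the other entries of $b=(b_i)$, produces its own. By induction on time, the records equal $b$ exactly when $\omega_a\in E_a(b)$ and $\omega_i\in E_i(b_i)$ for all $i$. Given $\omega_a$ and $b$, the $\omega_i$ are therefore independent, and the law of $\omega_i$ depends only on $b_i$. Since $a$ is idle, $B_i^k$ is a function of $(\omega_i,b_i)$. \eop

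Consequently, the probability of a complete view of $a$ is
\begin{equation}
G\cdot\prod_{i\in\partial a}\Big[\Pr(b_i^0)\prod_{k\text{ idle}}\Pr(b_i^k\mid b_i^{k-1})\Big],\label{e:fact}
\end{equation}
where $G$ is the product of the conditional probabilities of the first note and of the moves of $a$, each given the preceding view.

We now try to realize prescribed laws that need not have this form. Fix a law $P_i$ on complete records for each variable. Fix a law $P_a$ on complete views for each check, whose marginal on record $i$ is $P_i$ for all $i\in\partial a$. Fix also a \emph{rule} for each check, i.e.\ a conditional law for its first note and for each move, given the preceding view. Let $Q_a$ be the law (\ref{e:fact}) in which $G$ comes from the rule and the other factors come from the $P_i$.

\begin{lemma}\label{l:tr}
Suppose that $\kappa_a=\KL(P_a\|Q_a)$ is finite for all $a$. There is a protocol with the given schedule in which each check writes its first note by its rule and then follows the rule until it \emph{quits}, such that
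\begin{enumerate}
\item every record has exactly the law $P_i$;
\item $\Pr(a\text{ never quits},\ \Gamma_a^{T+1}=\gamma)\le P_a(\gamma)$ for all $\gamma$;
\item $\Pr(a\text{ quits})\le\sqrt{8\kappa_a}$.
\end{enumerate}
\end{lemma}

\emph{Proof}: For a view $\gamma$ at time $k$ with $Q_a(\gamma)>0$ and initial parts $\gamma^0,\dots,\gamma^k$, put
\begin{equation*}
L^j=\frac{P_a(\gamma^j)}{Q_a(\gamma^j)},\qquad M(\gamma)=\min\{1,L^0,\dots,L^k\}.
\end{equation*}
Then $Q_a(\gamma)M(\gamma)\le P_a(\gamma)$. For a value $b'$ of $B_i^k$, let $\alpha_{ai}(b')$ be the sum of $Q_a(\gamma)M(\gamma)$ over the views at time $k$ in which record $i$ equals $b'$. Thus $\alpha_{ai}(b')\le P_i(b')$.

The protocol is as follows. Variable $i$ draws its first entry from $P_i$, and its last entry from $P_i$ conditioned on the current record. Check $a$ draws a threshold $\theta_a$ uniformly in $(0,1)$ and quits at the first time $k\in\{0,\dots,T+1\}$ at which $L^k<\theta_a$. At its own turns it draws a tentative move from the rule, applies this test to the resulting view, and makes the move only if the test is passed. A check that has quit, at the current time or earlier, treats each record separately at its turns. It extends the value $b$ of record $i$ to $b'$ with probability proportional to
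\begin{equation}
P_i(b')-\alpha_{ai}(b').\label{e:fill}
\end{equation}
If all these weights vanish, it extends $b$ arbitrarily.

We prove two statements by induction on $k$:
\begin{itemize}
\item[(A)] every $B_i^k$ has the law prescribed by $P_i$;
\item[(B)] given $\theta_a=\theta\le M(\gamma)$, the probability that $a$ has not quit by time $k$ and $\Gamma_a^k=\gamma$ is $Q_a(\gamma)$.
\end{itemize}
For $\theta>M(\gamma)$ the latter probability is zero by construction. Both statements hold at $k=0$. Assume them at $k-1$.

If $a\in F_k$, then (B) holds at $k$ because the tentative move follows the rule. Integrating over $\theta$, the probability that $a$ has not quit by time $k$ and $B_i^k=b'$ is $\alpha_{ai}(b')$. By (A) at $k-1$, the probability that $a$ has quit by time $k$ and $B_i^{k-1}=b$ is then
\begin{equation*}
P_i(b)-\sum_{b'}\alpha_{ai}(b')=\sum_{b'}\big(P_i(b')-\alpha_{ai}(b')\big),
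\end{equation*}
where $b'$ runs over the extensions of $b$. This is the normalizing constant of (\ref{e:fill}), so $b'$ has total probability $P_i(b')$. Records on which nobody writes are unchanged, and last entries have the correct conditional law by definition. This proves (A) at $k$.

If $a$ is idle at $k$, apply Lemma \ref{l:sep} to the protocol just defined. By (A) at $k$, given the seed and the view of $a$, its records are extended independently by the conditional laws of the $P_i$. This is also how they are extended under $Q_a$, so (B) holds at $k$.

Claims 1 and 2 follow from (A) and (B). For claim 3, note that $L^k$ is a martingale under $Q_a$. The function $\psi(x)=x\ln x-x+1$ is convex and nonnegative, and $\psi(x)\ge(1-x)^2/2$ on $[0,1]$. Moreover $E_{Q_a}\psi(L^{T+1})=\kappa_a$. By (B) and Doob's maximal inequality,
\begin{align*}
\Pr(a\text{ quits})&=\int_0^1Q_a\big(\min_kL^k<\theta\big)\,d\theta\\
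&\le\int_0^1\min\Big\{1,\frac{2\kappa_a}{(1-\theta)^2}\Big\}\,d\theta\le\sqrt{8\kappa_a}.
\end{align*}
\eop

\section{Quantization over a Channel Code}\label{s:quant}
Let each variable carry a symbol $v_i$ from an alphabet of size $q$, and let check $a$ compute a function $\phi_a(v_{\partial a})$ with values in an abelian group of size $s\ge2$. A vector $S=(S_a)$ defines the coset code $\{v^n:\phi(v^n)=S\}$. A word \emph{violates} $a$ if $\phi_a(v_{\partial a})\ne S_a$.

As in random binning arguments \cite{yag}, we compare two experiments. In the \emph{decoding experiment}, the pairs $(X_i,V_i)$ are independent, and the $S_a$ are drawn independently from kernels $K_a(\cdot\mid V_{\partial a})$. Unless stated otherwise, $S_a=\phi_a(V_{\partial a})$. A \emph{decoder} has $X_i$ as first entry and $S_a$ in the first note. Everything else that a check writes is drawn by a rule that depends only on its view, and $V_i$ is estimated from $B_i^T$. This experiment is a protocol with independent seeds if we add $V_i$ to the first entry, where it is used only to generate the $S_a$.

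In the \emph{quantization experiment}, the $X_i$ are as before, but the $S_a$ are uniform and independent of each other and of $X^n$. A \emph{quantizer} is a protocol that takes the $X_i$ as first entries, takes the $S_a$ into the first notes, and outputs symbols $V_i$.

Thus $V_i$ comes first in one experiment and last in the other. Given laws $P_i$ for $(B_i^T,V_i)$, with $B_i^0=X_i$, the product over $i$ in (\ref{e:fact}) takes the respective forms
\begin{align*}
A_a&=\prod_{i\in\partial a}\Big[P_i(x_i,v_i)\prod_kP_i(b_i^k\mid b_i^{k-1},v_i)\Big],\\
\tilde A_a&=\prod_{i\in\partial a}\Big[P_i(x_i)P_i(v_i\mid b_i^T)\prod_kP_i(b_i^k\mid b_i^{k-1})\Big],
\end{align*}
where $k$ runs over the idle times up to $T$. Put $\pi_i^k=P_i(v_i\mid b_i^k)$. Bayes' rule gives
\begin{equation*}
\frac{P_i(b_i^k\mid b_i^{k-1},v_i)}{P_i(b_i^k\mid b_i^{k-1})}=\frac{\pi_i^k}{\pi_i^{k-1}},
\end{equation*}
and by telescoping
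\begin{equation*}
\frac{\tilde A_a}{A_a}=\prod_{i\in\partial a}\ \prod_{k:\,a\in F_k}\frac{\pi_i^k}{\pi_i^{k-1}}.
\end{equation*}
Under any law with marginals $P_i$, the mean of $\ln(\tilde A_a/A_a)$ is therefore
\begin{equation*}
I_a=\sum_{i\in\partial a}\ \sum_{k:\,a\in F_k}I(V_i;B_i^k\mid B_i^{k-1}),
\end{equation*}
the information that $a$ delivers to its variables. At most one check writes on a record at any time, so the chain rule yields
\begin{equation}
\sum_aI_a=\sum_iI(V_i;B_i^T\mid X_i).\label{e:sum}
\end{equation}

\subsection{From Decoding to Quantization}
For a decoder, define
\begin{equation*}
\Delta=\sum_a\big[\ln s-H(S_a\mid V_{\partial a})\big]-\sum_iI(V_i;B_i^T\mid X_i).
\end{equation*}

\begin{theorem}\label{t:fwd}
For every decoder with $T$ steps on a graph of girth greater than $4T+2$, we have $\Delta\ge0$, and there is a quantizer with the same schedule such that the following hold. Every pair $(X_i,V_i)$ has the same law in the two experiments. The total variation distances $\delta_a$ between the two laws of $(S_a,V_{\partial a})$ satisfy
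\begin{equation*}
\sum_a\delta_a\le\sqrt{8m\Delta}.
\end{equation*}
In particular, if $S=\phi(V^n)$ in the decoding experiment, the quantizer violates at most $\sqrt{8m\Delta}$ checks on average.
\end{theorem}

\emph{Proof}: Let $P_i$ and $P_a$ be the laws of the records and views in the decoding experiment, with $V_i$ placed as the \emph{last} entry of record $i$. Applying (\ref{e:fact}) with $V_i$ in the first entry gives $P_a=K_aGA_a$, where $G$ is the product of the probabilities assigned by the decoder's rule.

In Lemma \ref{l:tr}, use the rule that draws $S_a$ uniformly and otherwise acts as the decoder. Then $Q_a=s^{-1}G\tilde A_a$, which is positive wherever $P_a$ is. Hence
\begin{equation}
\kappa_a=\ln s-H(S_a\mid V_{\partial a})-I_a,\label{e:kappa}
\end{equation}
and $\sum_a\kappa_a=\Delta$ by (\ref{e:sum}). The protocol of the lemma starts from independent $X_i$ and uniform $S_a$, so it is a quantizer, with the last entries as outputs. Claim 1 gives the law of $(X_i,V_i)$. Claims 2 and 3 give $\delta_a\le\sqrt{8\kappa_a}$, and the Cauchy-Schwarz inequality completes the proof. \eop

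Consider now a sequence of codes with $n\to\infty$, bounded degrees and girth tending to infinity. We call it \emph{$\epsilon$-decodable} for $(X,V)$ if, on i.i.d.\ copies of $(X,V)$, some decoder with bounded $T$ and bounded alphabets achieves
\begin{equation*}
\frac1n\sum_iH(V_i\mid B_i^T)\le\epsilon.
\end{equation*}
The maximum a posteriori estimates from the records then have symbol error rate at most $\epsilon$, since $1-x\le-\ln x$. Conversely, by Fano's inequality, a small symbol error rate implies this condition with a small $\epsilon$. We call the sequence \emph{$\epsilon$-good} if in addition
\begin{equation*}
\frac mn\ln s\le H(V\mid X)+\epsilon.
\end{equation*}
For uniform $V$, this says that the design rate is at least $I(V;X)-\epsilon$. The girth condition is no obstacle for the usual random ensembles. Deleting the $o(n)$ checks on short cycles changes the rate and the error rate by $o(1)$.

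An $\epsilon$-good code has $\Delta\le2\epsilon n$. Its quantizer therefore attains the distortion $Ed(X,V)$ exactly, for every single-letter measure $d$, and
\begin{equation}
\sum_a\delta_a\le4\sqrt{\epsilon mn}=O(\sqrt\epsilon)\,n.\label{e:viol}
\end{equation}

Theorem \ref{t:fwd} also covers LDGM codes, for which no constraint is violated. Let the $V_i$ be the information bits, let the $X_i$ be constant, and let $K_a$ send the $a$-th code bit through a binary symmetric channel BSC$(D)$. Then $S$ plays the role of the source. If the rate is within $\epsilon$ of capacity and $\sum_iH(V_i\mid B_i^T)\le\epsilon m$, the quantizer finds a codeword at mean relative distance at most $D+4\sqrt\epsilon$ from $S$.

\subsection{From Quantization to Decoding}
The converse uses \emph{doping}, i.e.\ revealing selected symbols to the decoder, as is done in lossless compression with sparse codes \cite{csv}. In a \emph{doped decoder}, a check that is still undoped draws a tentative move at each turn, by a rule that depends only on its view. A helper attached to the check has its own coins and sees that view, the tentative move and $V_{\partial a}$. The helper either lets the move stand or \emph{dopes} the check by revealing $V_{\partial a}$ to it. From that turn on, the check may use these symbols. Note that the choice of the doped checks depends on $V^n$.

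\begin{theorem}\label{t:conv}
Let the girth exceed $4T+2$.

(a) Consider a quantizer with $T$ steps whose output $V_i$ is a function of $B_i^T$, and which violates $a$ with probability $\delta_a$.\footnote{The quantizer of Theorem \ref{t:fwd} takes this form, with a larger $T$, if each last entry is drawn by an adjacent check.} Put
\begin{equation*}
\Delta'=\sum_iH(V_i\mid X_i)-\sum_a\big[\ln s-h(\delta_a)-\delta_a\ln(s-1)\big].
\end{equation*}
In the decoding experiment with the same laws for the pairs $(X_i,V_i)$, there is a doped decoder with the same schedule that recovers $V^n$ with probability one and dopes at most $\sqrt{8m\Delta'}$ checks on average.

(b) Theorem \ref{t:fwd} holds for a doped decoder that dopes $a$ with probability $\rho_a$, provided that $\Delta$ is increased by $\sum_a\rho_a\ln(e^2q^{|\partial a|}/\rho_a)$.
\end{theorem}

\emph{Proof}: (a) Let $P_i$ and $P_a$ be the laws of the records and views of the quantizer, keeping $S_a$ as the only note and placing $V_i$ in the \emph{first} entry. By (\ref{e:fact}), $P_a=s^{-1}G\tilde A_a$, where the conditional laws in $G$ do not read the $V_i$.

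Let $K'_a(\cdot\mid v)$ give mass $1-\delta_a$ to $\phi_a(v)$ and spread the rest evenly. Apply Lemma \ref{l:tr} with the rule that draws the first note from $K'_a$ and then follows $G$. Then $Q_a=K'_aGA_a$ is positive wherever $P_a$ is, and
\begin{equation*}
\kappa_a=I_a-\ln s+h(\delta_a)+\delta_a\ln(s-1).
\end{equation*}
Since $B_i^T$ determines $V_i$, (\ref{e:sum}) gives $\sum_a\kappa_a=\Delta'$.

The resulting protocol starts from independent pairs $(X_i,V_i)$. A check can draw its first note by randomly corrupting $\phi_a(V_{\partial a})$, and can follow $G$ without knowing $V_{\partial a}$. The helper performs the likelihood ratio test and dopes the check when (\ref{e:fill}) is first needed. This is a doped decoder, and claim 3 bounds the number of doped checks. By claim 1, $(B_i^T,V_i)$ has the same law as in the quantizer, so $B_i^T$ determines $V_i$.

(b) Include the tentative moves, the doping decisions and the revealed symbols in the notes. Now $P_a=K_aG^*A_a$, where the factors of $G^*$ are conditioned on $V_{\partial a}$ as well as on the preceding view. Repeat the proof of Theorem \ref{t:fwd} with the rule $G$ whose factors are conditioned on the preceding view only. This adds $E\ln(G^*/G)$ to (\ref{e:kappa}).

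Tentative moves, and turns after the doping turn, contribute nothing to this term. At a turn of an undoped check, let $\lambda$ be the probability of doping given the view and the tentative move. The outcome ``not doped'' contributes on average at most $-(1-\lambda)\ln(1-\lambda)\le\lambda$. These contributions total at most $\rho_a$.

Doping at time $k$ contributes $\ln\Psi_{k-1}$, where $\Psi_k=1/\Pr(V_{\partial a}\mid\Gamma_a^k)$ is evaluated at the true symbols. By Bayes' rule, $\Psi_k$ is a nonnegative supermartingale with respect to $(V_{\partial a},\Gamma_a^k)$, and $E\Psi_0\le q^{|\partial a|}$. By the maximal inequality, the mean contribution is at most
\begin{equation*}
\int_0^\infty\min\{\rho_a,q^{|\partial a|}e^{-t}\}\,dt=\rho_a\ln\frac{eq^{|\partial a|}}{\rho_a}.
\end{equation*}
Adding the two bounds proves (b). \eop

To interpret $\Delta'$, take $q=s=2$, a uniform binary source, and Hamming distortion $D\le1/2$. Then $\sum_iH(V_i\mid X_i)\le nh(D)$, so
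\begin{equation*}
\Delta'\le\Big[(n-m)\ln2+\sum_ah(\delta_a)\Big]-n\big[\ln2-h(D)\big].
\end{equation*}
Thus $\Delta'/n$ is at most the excess of the design rate, including the cost of listing the violations, over the rate-distortion function. If the violations are few and the check degrees are small compared with $\sqrt{m/\Delta'}$, part (b) turns the decoder of part (a) back into a good quantizer. In this sense, near-optimal quantization and near-optimal decoding with sparse doping are equivalent for message passing.

\section{Superposition Coding with Independent Codes}\label{s:wz}
Let $(X,Y)$ be a memoryless source with side information $Y$, and let $d$ be a distortion measure with values in $[0,d_{\max}]$. Fix $U$ with $Y-X-U$ a Markov chain, fix a map $f$, and let $D=Ed(X,f(U,Y))$. The Wyner-Ziv function is the minimum of $I(X;U\mid Y)$ over the choices that meet the distortion constraint \cite{wz}.

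We write $U$ as a sum, in the manner of rate splitting \cite{ru}. Identify its alphabet with an abelian group of size $q$. Let $N$ be independent of $(X,Y,U)$, and put $V=U-N$. As the law of $N$ moves from a point mass to the uniform law, $H(V\mid X)$ moves continuously from $H(U\mid X)\le H(U\mid Y)$ to $\ln q$. We can thus choose this law so that
\begin{equation}
H(V\mid X)=H(U\mid Y)=H(V\mid Y,N).\label{e:match}
\end{equation}
Let the \emph{residual} $W$ be any function of $(X,V)$ such that $N-W-(X,V)$ is a Markov chain, for instance the pair itself. Then
\begin{equation*}
I(W;N)=H(V\mid X)-H(U\mid X)=I(X;U\mid Y).
\end{equation*}

The code $\cC_0$ will carry $V$ and the code $\cC_1$ will carry $N$. We assume that the checks of $\cC_0$ are \emph{additive}, i.e.\ $\phi_a(v)=\sum_{i\in\partial a}g_{ai}(v_i)$ for some maps $g_{ai}$. This includes linear codes and multilevel binary codes. A sequence of codes $\cC_1$, of any structure, is an \emph{$\eta$-good source code} if it meets two conditions. Its rate is at most $I(W;N)+\eta$. On an i.i.d.\ input $W^n$, with probability tending to one, its encoder returns a codeword whose joint type with $W^n$ is within total variation $\eta$ of $P_{WN}$.

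\begin{theorem}\label{t:wz}
Let $0<\epsilon,\eta<1/2$. Let $\cC_0$ have additive checks, be $\epsilon$-good for $(X,V)$, and be $\epsilon$-decodable for $((Y,N),V)$. Let $\cC_1$ be any $\eta$-good source code of the same length. As $n\to\infty$, there is a Wyner-Ziv scheme with mean distortion at most $D+\epsilon d_{\max}+o(1)$ and rate at most
\begin{equation*}
I(X;U\mid Y)+O\Big(\epsilon^{1/4}\ln^{3/2}\frac1\epsilon+\eta\ln\frac1\eta\Big),
\end{equation*}
where the constant depends only on the alphabet sizes. The scheme calls the encoder of $\cC_1$ once, generates one codeword of $\cC_1$ at each terminal, and uses $O(n)$ further operations.
\end{theorem}

Theorem \ref{t:fwd} alone does not give this. It controls single pairs $(X_i,V_i)$, whereas the decoder of $\cC_0$ is only known to work on i.i.d.\ inputs. We first remove all short-range dependence. The tool is a local version of Marton's coupling \cite{marton}; a related perturbation appears in ergodic theory \cite{seward}.

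\begin{lemma}\label{l:white}
Let $V^n$ be the output of the quantizer of Theorem \ref{t:fwd} for an $\epsilon$-good code, and fix $r\ge1$. A randomized rule of bounded radius turns $V^n$ into a word $\bar V^n$ such that the pairs $(X_i,\bar V_i)$ are i.i.d.\ with law $P_{XV}$ on every set of variables with pairwise distances at most $r$. It changes $O(\epsilon^{1/4}\ln^{1/2}(1/\epsilon))\,n$ symbols on average, with a constant depending only on $q$ and $s$.
\end{lemma}

\emph{Proof}: Color the variables with a bounded number of colors $1,2,\dots$, so that variables within distance $r$ have different colors. For $i$ of color $c$, let $O_i$ consist of all $X_j$ within distance $cr$ of $i$, together with those $V_j$ within this distance that have color less than $c$. Using fresh coins, obtain $\bar V_i$ from $V_i$ by a maximal coupling of $\Pr(V_i=\cdot\mid O_i)$ with $P_{V|X}(\cdot\mid X_i)$.

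Given $O_i$ and the fresh coins of the other variables, $\bar V_i$ has law $P_{V|X}(\cdot\mid X_i)$. If $j$ is within distance $r$ of $i$, then $O_i$ contains $X_j$. If $j$ also has a smaller color, then $O_i$ contains $O_j$ and $V_j$, which with the coins of $j$ determine $\bar V_j$. Since $X^n$ is i.i.d., the first claim follows by taking the variables of the set in order of color.

Since $(X_i,V_i)$ has law $P_{XV}$, the mean relative entropy between the two coupled laws is $H(V\mid X)-H(V_i\mid O_i)$. By the chain rule in order of color, the sum of these terms is at most $nH(V\mid X)-H(V^n\mid X^n)$. Now $\Delta\ge0$ gives $nH(V\mid X)\le m\ln s+\epsilon n$, while
\begin{equation*}
m\ln s=H(S\mid X^n)\le H(V^n\mid X^n)+H\big(S-\phi(V^n)\big).
\end{equation*}
By (\ref{e:viol}), subadditivity and concavity of entropy, and $m=O(n)$, the last term is $O(\sqrt\epsilon\ln(1/\epsilon))\,n$. The sum of the relative entropies obeys the same bound. The inequalities of Pinsker and Jensen give the second claim. \eop

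\emph{Proof of Theorem \ref{t:wz}}: Let the decoder for $((Y,N),V)$ have $T'$ steps. The terminals share a uniform coset vector $S$ and an independent uniform permutation $\Pi$ of the $n$ positions. The encoder proceeds in three stages.

First, it quantizes $X^n$ to $V^n$ by Theorem \ref{t:fwd}, and obtains $\bar V^n$ by Lemma \ref{l:white} with $r=4T'$. It sends the list of violated checks with the values $S_a-\phi_a(V_{\partial a})$, and the list of changed positions with the values $(V_i,\bar V_i)$. By additivity, the receiver can compute $\phi(\bar V^n)$.

Second, it forms the residuals $W_i$ of the pairs $(X_i,\bar V_i)$. Each $W_i$ has law $P_W$ and is independent of all but boundedly many others, so the type of $W^n$ tends to $P_W$ in probability. The encoder draws the type of a fresh i.i.d.\ sequence with law $P_W$. It gives this type to $\Pi W^n$ by a minimal set of changes, chosen uniformly. With probability tending to one there are $o(n)$ changes. The result is exchangeable and its type has the right law, so it is exactly i.i.d. The encoder quantizes it over $\cC_1$ to a codeword $c_1^n$ and sends the index.

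Third, it passes $W^n$ through a simulated memoryless channel $P_{N|W}$ and keeps only the joint type of input and output. By a minimal set of changes, chosen uniformly, it turns $\Pi^{-1}c_1^n$ into a word $N^n$ having this joint type with $W^n$. It sends the list of changes. With probability tending to one, this list has at most $(\eta+o(1))n$ items.

Given $W^n$, the law of $N^n$ is invariant under the permutations that fix $W^n$, because $\Pi$ is uniform. The joint type has the law induced by the memoryless channel. The last two stages use only $W^n$ and independent randomness. Hence, given $(X^n,Y^n,\bar V^n)$, the word $N^n$ is distributed exactly as the output of that channel. Also, given $(X^n,\bar V^n)$, the word $Y^n$ is the output of the memoryless channel $P_{Y|X}$. By Lemma \ref{l:white}, the tuples $(X_i,Y_i,\bar V_i,N_i)$ are therefore i.i.d.\ copies of $(X,Y,V,N)$ on every ball of radius $2T'$.

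The receiver forms $N^n$ and runs the unmodified decoder of $\cC_0$ on the pairs $(Y_i,N_i)$ and on $\phi(\bar V^n)$. Its estimate $\hat V_i$ depends only on the tuples within distance $2T'$ of $i$ and on its own coins. So its symbol error rate is the same as in the decoding experiment, and is at most $\epsilon$. It outputs $f(\hat V_i+N_i,Y_i)$. Since $(X_i,Y_i,\bar V_i+N_i)$ has the law of $(X,Y,U)$, the mean distortion is at most $D+\epsilon d_{\max}$.

It remains to count the rate. The lengths of the first two lists have variance $O(n)$, because each is a sum of indicators with dependence of bounded range. A list of at most $\delta n$ items among $O(n)$ positions can be written in linear time with $O(\delta\ln(2+1/\delta))\,n$ nats, by coding the gaps between positions. Reserve room for twice the bounds of (\ref{e:viol}) and Lemma \ref{l:white}, and for $2\eta n$ items in the third list. This gives the stated rate. An overflow has vanishing probability and adds $o(1)$ to the distortion. Since the rate is fixed, all the randomness can be frozen at a value that does not increase the mean distortion. \eop

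In the additive model of \cite{cap}, the two assumptions on $\cC_0$ reduce to one. Let $X=Y+Z$ and $U=X+\hat Z$, where $Y$ is uniform on the group and $Y,Z,\hat Z$ are independent. Give $N$ the law of $-Z$. Then $V$ is uniform and independent of $(Z,\hat Z,N)$, and
\begin{equation*}
X=V+(N-\hat Z),\qquad Y-N=V-(Z+\hat Z).
\end{equation*}
These are the same additive channel, and (\ref{e:match}) holds. So $\cC_0$ only needs to be $\epsilon$-good for this channel. We may take $W=X-V$, and $I(X;U\mid Y)=H(Z+\hat Z)-H(\hat Z)$.

\subsection{Binary Sources}
Let $Z$ and $\hat Z$ be Bernoulli with parameters $p$ and $D$, where $0<D<p<1/2$, and let $f(u,y)=u$. Write $p*D=p(1-D)+D(1-p)$. Take for $\cC_0$ any LDPC code that is $\epsilon$-good for BSC$(p*D)$. Take for $\cC_1$ any code for a Bernoulli$(p*D)$ source that has rate $R_1\le h(p*D)-h(D)+\epsilon$ and, with probability tending to one, Hamming distortion at most $D+\epsilon$.

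Such a $\cC_1$ is an $O(\sqrt\epsilon)$-good source code, with constants depending on $p$ and $D$. Indeed, a joint type $\hat P$ of input and codeword has probability at most $\exp(n(R_1-I_{\hat P}(W;N)))$. With probability tending to one we thus have $H_{\hat P}(W\mid N)\ge h(D)-\epsilon-o(1)$. Together with the distortion bound, this gives
\begin{equation*}
\KL\big(\hat P\,\|\,\hat P_N\times\mathrm{BSC}(D)\big)\le\epsilon+\epsilon\ln\frac{1-D}{D}+o(1).
\end{equation*}
Pinsker's inequality and the known marginal of $W$ place $\hat P_N$ within $O(\sqrt\epsilon)$ of Bernoulli$(p)$, and hence $\hat P$ within $O(\sqrt\epsilon)$ of $P_{WN}$.

\emph{Every} such pair of codes therefore achieves distortion $D+\epsilon+o(1)$ at rate
\begin{equation*}
h(p*D)-h(D)+O\big(\epsilon^{1/4}\ln^{3/2}(1/\epsilon)\big).
\end{equation*}
As $\epsilon\to0$, time sharing with the point of rate zero and distortion $p$ gives the whole Wyner-Ziv function \cite{wz}.

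Suitable codes $\cC_0$ exist for all $\epsilon>0$. By \cite{kru}, for every binary-input symmetric memoryless channel there are bounded-degree spatially coupled LDPC ensembles, of design rate arbitrarily close to capacity, whose BP error probability under density evolution tends to zero.

\subsection{Gaussian Sources}\label{s:gauss}
Let $X=Y+Z$ be real, with $Z\sim\mathcal N(0,P_Z)$ independent of $Y$, and let $0<D<P_Z$. We use a scalar form of the dithered modulo reduction of \cite{zse}. Put $\beta=\sqrt{1-D/P_Z}$, fix a step $\tau>0$, and let $\Theta$ be a shared dither, uniform on $[0,q)$ and independent for each symbol. Define, modulo $q$,
\begin{equation*}
X'=\lfloor\beta X/\tau+\Theta\rfloor,\qquad Y'=\lfloor\beta Y/\tau+\Theta\rfloor,
\end{equation*}
and $Z'=X'-Y'$. The integer part of $\Theta$ makes $X'$ uniform and independent of $(X,Y,Z')$. Before reduction, $Z'$ is within one of $\beta Z/\tau$. Let $\hat Z$ be $\Xi/\tau$, rounded and reduced modulo $q$, where $\Xi\sim\mathcal N(0,D)$ is independent of everything else.

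Apply the additive scheme to $(X',Y')$ with $U=X'+\hat Z$, and output
\begin{equation*}
\hat X_i=Y_i+\beta\tau\,\langle\hat V_i+N_i-Y'_i\rangle,
\end{equation*}
where $\langle\cdot\rangle$ is the representative in $[-q/2,q/2)$. The encoder sees only the $X'_i$. Hence $\bar V_i+N_i-X'_i$ is independent of $(Z_i,Z'_i)$, and it has the law of $\hat Z$.

With $\bar V_i$ in place of $\hat V_i$, the error is thus distributed as $\beta\tau\langle Z'+\hat Z\rangle-Z$. Let $q\to\infty$ and then $\tau\to0$. Since $|\langle j\rangle|\le|j|$, dominated convergence shows that this error tends in mean square to $\beta\Xi-(1-\beta^2)Z$, whose variance is $D$. A wrongly decoded symbol has error at most $|Z_i|+q\tau$. By the Cauchy-Schwarz inequality, such symbols add $O(\sqrt\epsilon)+o(1)$ to the distortion for fixed $q$ and $\tau$.

An integer variable $J$ has entropy at most $\frac12\ln(2\pi e(EJ^2+\frac1{12}))$. As $\beta^2P_Z+D=P_Z$, this gives
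\begin{equation*}
H(Z'+\hat Z)\le\tfrac12\ln(2\pi eP_Z/\tau^2)+O(\tau).
\end{equation*}
As $q\to\infty$, $H(\hat Z)$ tends to the entropy of the rounded $\Xi/\tau$, which is at least the differential entropy $\frac12\ln(2\pi eD/\tau^2)$. Choosing $\tau$ small, then $q$ large, and then $\epsilon$ and $\eta$ small, we approach distortion $D$ at the Wyner-Ziv rate $\frac12\ln(P_Z/D)$.

Binary LDPC codes suffice here too. Take $q$ a power of two, and use one independently drawn and interleaved code for each bit plane of $V$. With uniform cosets and multistage decoding, each plane sees a symmetric channel, and the capacities of these channels sum to $I(V;X')$ \cite{hou}. The codes of \cite{kru} then apply. Choosing the iteration counts from the last plane to the first makes errors in earlier planes rare in the neighborhoods read by later ones.

\section{Implementation Issues}\label{s:impl}
The list of violated checks departs from the scheme of \cite{cap}, in which the first stage returns a codeword. For erasure quantization, LDPC codes of bounded degree are known to need such a relaxation \cite{my}. Under Hamming distortion it is forced by locality.

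\begin{theorem}\label{t:nec}
Consider a binary linear code, a uniform binary source, and a quantizer with $T$ steps that violates $\Lambda$ checks on average. Suppose that every ball of radius $2T+1$ contains at most $\ell$ variables, and that the minimum distance exceeds $\ell$. Then the mean Hamming distortion is at least $1/2-\ell\Lambda/n$.
\end{theorem}

\emph{Proof}: Run the quantizer twice with the same seeds, except that $X_j$ is flipped. The two runs have the same law, and their outputs differ only within distance $2T$ of $j$. Suppose that neither run violates a check within distance $2T+1$ of $j$. The difference of the outputs is then a codeword of weight at most $\ell$, hence zero, and exactly one run has $V_j\ne X_j$. So $\Pr(V_j\ne X_j)$ is at least $1/2$ minus the mean number of violated checks within distance $2T+1$ of $j$. Summing over $j$ counts each check at most $\ell$ times. \eop

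If all variables have degree at least two, the minimum distance is at least half the girth. For such codes, with bounded degrees and girth tending to infinity, a quantizer with boundedly many steps and $o(n)$ violations asymptotically does no better than guessing. This agrees with the difficulty reported in \cite{cap}.

Our quantizer exchanges messages from the same alphabets, on the same schedule, as the decoder. Its extra work consists of the likelihood ratio test, the substitute messages (\ref{e:fill}) and the final draw of $V_i$. The tables for these steps and for Lemma \ref{l:white} are determined by neighborhoods of bounded radius. They can be computed and used in $O(n)$ operations, counting an arithmetic operation or a random draw as one. The constant, however, can be exponential or worse in the degrees and in the number of iterations, and we do not claim that the scheme is practical as it stands. Low complexity with large constants is also available from specially built codes \cite{gvw}. What is gained here is that the channel code and its decoder may be given in advance.

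Three questions remain open: whether tables of polynomial size suffice, whether the exponents of $\epsilon$ can be improved, and whether the girth assumption can be removed.

\section{Conclusion}\label{s:concl}
On graphs of large girth, a message-passing decoder that works near capacity can be turned into a quantizer over the same code, at the price of a few violated checks. A near-optimal message-passing quantizer can in turn be made into a decoder, at the price of a few doped checks. Both directions follow from one likelihood ratio identity. Together with a local correction of the quantizer output, this shows that the superposition of such a channel code and an independently chosen source code approaches the Wyner-Ziv bound in the doubly symmetric binary and Gaussian cases. For general finite sources the same holds when the channel code is decodable on both channels of Theorem \ref{t:wz}.

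\end{document}
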